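# Infinitely Many Person-by-Person Optimal Policies for the Gaussian Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study person-by-person optimal policies of the scalar Gaussian relay channel problem with $N\ge2$ agents and strictly positive power weights. If an explicit weighted sum of these weights is at least one, then sending nothing is the unique optimal policy. Otherwise, there are infinitely many deterministic, non-affine, person-by-person optimal policies with distinct costs, each better than sending nothing. This includes the one-hop problem, in which a linear policy is optimal. The policies come from a min-max argument in Saldi's topology on team policies. A bound on the Morse index is then used to remove their randomization.

## I. Introduction

A team policy is person-by-person optimal if no agent can lower the cost by changing its own strategy alone. Radner [1] showed that, for static Gaussian teams with strictly convex quadratic cost, this condition singles out the team-optimal policy. When agents signal through their actions, convexity is lost, as in Witsenhausen's counterexample [2]. Methods that improve one agent at a time can then stop at any person-by-person optimal policy.

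Existence of a team-optimal policy is well understood for teams with a static reduction to independent observations [3], [4], [5]. In particular, Saldi [4] put a weak\* topology on randomized policies and used it to minimize the cost of the Gaussian relay channel. A topology on policies also allows one to consider continuous families of policies, and hence saddle points. This leads to our question: *how many person-by-person optimal policies does the topology of the policy space force the relay problem to have?*

The closest earlier results are the following. For one hop, Sarıtaş, Yüksel and Gezici [6, Theorem 4.1] determined the affine equilibria and the power weight above which communication does not pay. With intermediate relays, quantizers can outperform linear policies [7], [8]. Poor local minima are a known obstacle in the numerical design of zero-delay codes [9], [10], and three local minima among linear signaling policies were found numerically for a related chain in [11]. Nonlinear person-by-person optimal policies for Witsenhausen's counterexample were constructed in an asymptotic regime in [12]. We know of no earlier proof that the relay problem, for any fixed parameters, has infinitely many person-by-person optimal costs.

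We prove that it does whenever some policy is better than silence, and we determine exactly when this happens. The cost is unchanged if the last transmitter and the decoder both reverse their sign convention. Among deterministic policies, this symmetry fixes only policies that convey nothing. Among randomized policies it has useful fixed points, which carry information in the magnitude of the signal and choose its sign at random. We construct min-max levels that approach the cost of such a fixed point strictly from below.

The main difficulty is to attain these levels by deterministic policies. Blackwell's irrelevant information theorem, which serves this purpose for minimizers in [4], does not suffice: removing one agent's randomization changes the best responses of the others. Instead we add an entropy term, bound the Morse index, and show that the bound rules out rapid switching between actions as the entropy term vanishes, except on sets where a classical purification theorem applies.

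Several ideas are borrowed. The min-max scheme follows Clark's variant of Lusternik–Schnirelmann theory [13]. Index bounds at min-max levels appear in [14], [15]. Using such a bound to control a singular limit away from finitely many points is familiar from the Allen–Cahn equation [16]. The entropy term is that of deterministic annealing [10]. Lemma 6 combines flash signaling [17] with low-rate quantization [18].

Section II gives the model and the main theorem. Section III constructs a compact set of policies, and Section IV studies min-max levels on it. Section V shows that they are attained by deterministic person-by-person optimal policies. Section VI treats two examples, and Section VII concludes.

### A. Notation and Conventions

The standard Gaussian law is $\nu$ and its density is $\varphi$. The unit sphere of $\mathbb R^{n+1}$ is $\mathbb S^n$, and $\mathrm{KL}$ denotes relative entropy. The letter $C$ denotes a positive constant that may change from line to line. For $A>0$, let $G_A$ be the set of locally Lipschitz functions $g:\mathbb R\to\mathbb R$ with
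$$|g(y)|\le A(1+|y|),\qquad |g'(y)|\le A(1+y^2)\quad\text{a.e.}$$
Strategies that agree almost everywhere are identified.

## II. The Gaussian Relay Channel Problem

Let $N\ge2$ and $r:=N-1$. In the model of [4, Section VI], the variables $x,v_0,\dots,v_r$ are independent centered Gaussians with positive variances $\sigma_x^2,\sigma_0^2,\dots,\sigma_r^2$. Agent $i$ chooses $u_i\in\mathbb R$ after observing $y_i$, where $y_1=x+v_0$ and $y_{i+1}=u_i+v_i$. The cost is $(u_N-x)^2+\sum_{i\le r}l_iu_i^2$. We assume that every $l_i$ is positive, and we call Agent $N$ the decoder. Put
$$s:=\frac{\sigma_x^4}{\sigma_x^2+\sigma_0^2},\qquad \lambda_i:=\frac{l_i\sigma_i^2}{s},\qquad \Lambda:=\sum_{i=1}^r\lambda_i .$$

Replacing $x$ by $E[x|y_1]$, which has variance $s$, changes the expected cost by a constant. After rescaling the variables and the cost, we may therefore assume that $x,v_1,\dots,v_r$ are standard, that $y_1=x$, and that
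$$J(\gamma)=E\Big[(u_N-x)^2+\sum_{i=1}^r\lambda_iu_i^2\Big].$$
Here $\gamma=(\gamma_1,\dots,\gamma_N)$, and $\gamma_i$ ranges over the set $\Gamma_i$ of stochastic kernels on $\mathbb R$ given $\mathbb R$. The *silent* policy $u_1=\dots=u_N=0$ has cost $1$.

**Definition 1.** A policy $\gamma$ of finite cost is *person-by-person optimal* if $J(\gamma)\le J(\delta_i,\gamma_{-i})$ for all $i$ and all $\delta_i\in\Gamma_i$.

Let $T\gamma$ be obtained from $\gamma$ by replacing $\gamma_r(D|y)$ with $\gamma_r(-D|y)$, and $\gamma_N(\cdot|y)$ with $\gamma_N(\cdot|-y)$. Since $v_r$ is symmetric, $J(T\gamma)=J(\gamma)$.

**Definition 2.** A policy is *sign-blind* if $T\gamma=\gamma$. It is *ordered* if $\gamma_1,\dots,\gamma_{r-1}$ are deterministic and nondecreasing; this is no restriction when $N=2$. We write $J_\infty$ for the infimum of $J$ over ordered sign-blind policies.

**Theorem 1.** *Let $N\ge2$ and $\lambda_1,\dots,\lambda_r>0$.*

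*(a) If $\Lambda\ge1$, the silent policy is the unique team-optimal policy.*

*(b) If $\Lambda<1$, then $J_\infty<1$, and there are deterministic, non-affine, person-by-person optimal policies $\gamma^{(1)},\gamma^{(2)},\dots$ such that*
$$J(\gamma^{(1)})<J(\gamma^{(2)})<\cdots,\qquad \lim_{k\to\infty}J(\gamma^{(k)})=J_\infty .$$

With all variances equal to one, as in [4], the condition in (b) reads $\sum_il_i<1/2$.

### A. Auxiliary Results

We use the topology of [4] with reference measure $\nu$. Thus $\gamma_i^k\to\gamma_i$ means that
$$\iint f(y,u)\,\gamma_i^k(du|y)\nu(dy)\to\iint f(y,u)\,\gamma_i(du|y)\nu(dy)$$
for every $f\in L_1(\nu,C_0(\mathbb R))$. The sub-probability kernels form a compact metrizable space in this topology. The next result is [4, Theorem 6] for independent observations.

**Theorem 2.** *For $f\in C_c(\mathbb R^{2N})$, the map $\gamma\mapsto\int f\prod_i\gamma_i(du_i|y_i)\nu(dy_i)$ is continuous on $\prod_i\Gamma_i$.*

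**Theorem 3** (Dvoretzky, Wald and Wolfowitz [19]). *Let $\mu_1,\dots,\mu_d$ be finite atomless signed measures on a measurable space. Let $q_1,\dots,q_k$ be nonnegative measurable functions with sum one. There is a measurable partition $E_1,\dots,E_k$ with $\mu_i(E_j)=\int q_j\,d\mu_i$ for all $i,j$.*

We also use the Borsuk–Ulam theorem: a continuous odd map $\mathbb S^n\to\mathbb R^d$ has a zero if $n\ge d$. The following elementary fact will be needed twice.

**Lemma 1.** *Let $u^1,\tilde u^1,\dots,u^d,\tilde u^d$ be distinct real numbers. Let $g:\mathbb R\to\mathbb R$, and let $\mu_1,\dots,\mu_d$ be real numbers, none of which is the limit of $g$ at $+\infty$. Then the functions*
$$w\mapsto(g(w)-\mu_j)\big(\varphi(w-u^j)-\varphi(w-\tilde u^j)\big),\qquad j=1,\dots,d,$$
*are linearly independent.*

*Proof.* Suppose a nontrivial combination with coefficients $\alpha_j$ vanishes. Among the $u^j,\tilde u^j$ with $\alpha_j\ne0$, let $u$ be the largest, and let $k$ be its index. Divide by $\varphi(w-u)$ and let $w\to+\infty$. This gives $g(w)(\alpha_k+o(1))=\alpha_k\mu_k+o(1)$. Hence $g(w)\to\mu_k$, a contradiction. ∎

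## III. A Compact Set of Policies

### A. Conditional Means and Conditional Costs

Given a policy, let $p_i$ be the density of $y_i$, and let $m_i(y):=E[x|y_i=y]$. Thus $m_1(y)=y$ and, for $i\ge2$,
$$p_i(y)=E\varphi(y-u_{i-1}),\qquad m_i(y)=\frac{E[x\,\varphi(y-u_{i-1})]}{p_i(y)}. \tag{1}$$
These functions are real-analytic. The decoder's unique best response is $m_N$.

**Lemma 2.** *There is $A$, depending only on the $\lambda_j$, such that $p_i(y)\ge A^{-1}e^{-y^2}$ and $m_i\in G_A$ whenever $i=1$ or $\lambda_{i-1}Eu_{i-1}^2\le1$. For an ordered policy, $m_1,\dots,m_r$ are nondecreasing.*

*Proof.* The case $i=1$ is clear. For $i\ge2$, Jensen's inequality gives $p_i(y)\ge\varphi(0)\exp(-y^2-1/\lambda_{i-1})$. By Bayes' formula, the conditional expectations of $e^{x^2/4}$ and $e^{v_{i-1}^2/4}$ given $y_i=y$ are at most $\sqrt2\,\varphi(0)/p_i(y)$. By Jensen's inequality again, the conditional second moments of $x$ and $v_{i-1}$ are at most $C(1+y^2)$. Differentiating (1) gives
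$$m_i'(y)=\operatorname{Cov}(x,u_{i-1}|y_i=y)=-\operatorname{Cov}(x,v_{i-1}|y_i=y),$$
and the bounds follow.

In the first covariance, $x$ may be replaced by $m_{i-1}(y_{i-1})$. Two nondecreasing functions of one random variable have nonnegative covariance, so the last claim follows by induction. ∎

For $i\le r$, the strategies of the agents after Agent $i$ determine
$$b_i(u):=E[u_N|u_i=u],\qquad h_i(u):=\lambda_iu^2+E\Big[u_N^2+\sum_{i<j\le r}\lambda_ju_j^2\,\Big|\,u_i=u\Big].$$
Whenever we use these functions, those strategies obey the growth bounds of Section III-B. Then $b_i$ and $h_i-\lambda_iu^2$ are Gaussian convolutions of functions of polynomial growth, and hence are real-analytic. Put
$$a_i(y,u):=h_i(u)-2m_i(y)b_i(u)+m_i(y)^2\ \ge\ \lambda_iu^2 .$$
Since $x$ and $u_N$ are conditionally independent given $y_i$,
$$J(\gamma)=\sum_{j<i}\lambda_jEu_j^2+E(x-m_i(y_i))^2+E\,a_i(y_i,u_i). \tag{2}$$
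So $\gamma_i$ is a best response exactly when $\gamma_i(\cdot|y)$ is carried by the minimizers of $a_i(y,\cdot)$ for almost every $y$. If $u$ minimizes $a_i(y,\cdot)$ and $u'$ minimizes $a_i(y',\cdot)$, adding the two optimality inequalities gives
$$\big(m_i(y')-m_i(y)\big)\big(b_i(u')-b_i(u)\big)\ge0 . \tag{3}$$

**Remark 1.** If $J(\gamma)<1$, then $E[m_i(y_i)b_i(u_i)]=E[xu_N]>0$. Since $Em_i(y_i)=0$, neither $m_i$ nor $b_i$ is constant. If $\gamma$ is also ordered, analyticity shows that $m_1,\dots,m_r$ are strictly increasing.

We next define a smoothed response of Agent $r$. Suppose $m_r\in G_A$ and the decoder is a function $g\in G_{A+1}$. Then
$$a_r(y,u)=\lambda_ru^2+\int(g(w)-m_r(y))^2\varphi(w-u)\,dw .$$
Let $f_0(y):=\min_ua_r(y,u)$. For $0<\tau\le1$, define
$$f_\tau(y):=-\tau\log\int e^{-a_r(y,u)/\tau}\nu(du),\qquad \pi(du|y):=e^{(f_\tau(y)-a_r(y,u))/\tau}\nu(du). \tag{4}$$
By the Gibbs variational principle, $\pi(\cdot|y)$ minimizes $\rho\mapsto\int a_r(y,u)\rho(du)+\tau\mathrm{KL}(\rho\|\nu)$, and the minimum is $f_\tau(y)$.

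**Lemma 3.** *There is $B$, independent of $g$, $m_r$ and $\tau$, such that*
$$0\le\tau\mathrm{KL}(\pi(\cdot|y)\|\nu)\le f_\tau(y)-f_0(y)\le B\sqrt\tau\,(1+y^2).$$
*Moreover, $\int u^4\pi(du|y)\le B(1+y^4)$, and every minimizer $u$ of $a_r(y,\cdot)$ satisfies $u^4\le B(1+y^4)$.*

*Proof.* A minimizer $u^*$ satisfies $\lambda_r(u^*)^2\le f_0(y)\le a_r(y,0)\le C(1+y^2)$. Also $|\partial_ua_r|\le C(1+y^2+u^2)$. Hence on $[u^*,u^*+\tau]$ we have $a_r\le f_0+C\tau(1+y^2)$ and $\varphi\ge e^{-C(1+y^2)}$. Integrating over this interval gives
$$f_\tau\le f_0+\tau\log(1/\tau)+C\tau(1+y^2).$$
The entropy term equals $f_\tau-\int a_r\,d\pi$, which is at most $f_\tau-f_0$. Finally, $f_\tau\le C(1+y^2)$, and the density in (4) is at most one where $\lambda_ru^2\ge f_\tau(y)$. This gives the moment bound. ∎

### B. The Set $K$

Let $K_N:=G_{A+1}$. Let $K_r$ consist of the stochastic kernels with $\int u^4\gamma_r(du|y)\le B(1+y^4)$ almost everywhere.

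A *charge* is an additional cost $e(y_r)$ with $0\le e(y)\le B(1+y^2)$. For $i<r$, it adds $E[e(y_r)|u_i=u]$ to $h_i(u)$, and (2) and (3) remain valid for the total cost.

For $i=r-1,\dots,1$ in turn, let $K_i$ be the set of nondecreasing functions with $|\gamma_i(y)|\le C_i(1+|y|)$, where $C_i$ is chosen as follows. If $m_i\in G_A$ and $\gamma_j\in K_j$ for $j>i$, then $a_i(y,0)\le C(1+y^2)$, uniformly over these data and over all charges. As $a_i\ge\lambda_iu^2$, we can choose $C_i$ so that every minimizer of $a_i(y,\cdot)$ has modulus at most $C_i(1+|y|)$.

Put $K:=K_1\times\dots\times K_N$. The map $T$ is a continuous involution of $K$.

**Lemma 4.** *The set $K$ is compact, and convergence in $K_N$ is locally uniform convergence. The fourth moments of all $y_i$ and $u_i$ are bounded on $K$. The quantities $J$, $Eu_i^2$, $p_i(y)$ and $m_i(y)$ are continuous on $K$.*

*Proof.* For $i<r$, compactness of $K_i$ follows from Helly's selection theorem. The set $K_N$ is compact for locally uniform convergence by the Arzelà–Ascoli theorem. That topology is finer than the policy topology, so the two agree on $K_N$. The moment bound defining $K_r$ passes to limits and prevents loss of mass, so $K_r$ is compact.

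The fourth moments are bounded by induction on $i$. The joint law of observations and actions has the continuous density $\prod_{i\le r}\varphi(y_{i+1}-u_i)/\varphi(y_{i+1})$ with respect to the measure in Theorem 2. Hence it depends vaguely, and therefore weakly, continuously on $\gamma\in K$. The remaining claims follow from (1) and uniform integrability. ∎

**Lemma 5.** *Let $i<r$, and let $\gamma$ be ordered, with $J(\gamma)<1$ and $\gamma_j\in K_j$ for $j>i$. Suppose that*
$$y\mapsto\int b_r(u)\gamma_r(du|y)\quad\text{is nondecreasing outside a null set.} \tag{5}$$
*Then, with or without a charge, Agent $i$ has a unique best response in $\Gamma_i$, and it lies in $K_i$. Condition (5) holds if $\gamma_r$ is a best response.*

*Proof.* The function $b_i$ is obtained from the function in (5) by Gaussian convolutions and compositions with nondecreasing maps. So it is nondecreasing. By Remark 1 and analyticity, both $b_i$ and $m_i$ are strictly increasing.

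By (3), if $y<y'$, every minimizer at $y$ is at most every minimizer at $y'$. Thus the minimizer is unique outside a countable set and is nondecreasing in $y$. It lies in $K_i$ by the choice of $C_i$. The last claim follows from (3) for Agent $r$. ∎

## IV. Sign-Blind Policies and Min-Max Levels

In this section and in Sections V-A to V-C, we assume $\Lambda<1$.

### A. The Best Ordered Sign-Blind Policy

**Lemma 6.** *Let $\gamma$ be ordered and sign-blind, with a bounded deterministic decoder $g$. Suppose $u_i^2\le C(1+|y_i|)$ almost surely for all $i\le r$. Then $J(\gamma)>J_\infty$.*

*Proof.* Choose $\varepsilon>0$ with $\Lambda(1+2\varepsilon)^2<1$, and let $t$ be large. Say that Agent 1 *fires* if $y_1>t$, that Agent $i$ with $2\le i\le r$ fires if $y_i>(1+\varepsilon)t$, and that the decoder fires if $|y_N|>(1+\varepsilon)t$.

Define $\gamma'$ as follows. An agent that does not fire follows $\gamma$. On firing, Agent $i<r$ sends $(1+2\varepsilon)t$, Agent $r$ sends $\pm(1+2\varepsilon)t$ with equal probabilities, and the decoder outputs $t$. For large $t$, this policy is ordered and sign-blind.

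Run both policies with the same noises and randomization. Let $W:=\max(1,|x|,|v_1|,\dots,|v_r|)$ and $q:=P(x>t)$. Under $\gamma$, induction gives $|u_i|\le C\sqrt W$. Under $\gamma'$, the realized cost is at most $C(t^2+W^2)$.

On $\{x\le t,\ W\le(1+\varepsilon/2)t\}$ no agent fires when $t$ is large, so the two runs agree. By Gaussian tail bounds, the rest of $\{x\le t\}$ contributes $o(q)$ to $J(\gamma')$.

On $\{x>t\}$, the realized cost of $\gamma$ is at least $(t-\|g\|_\infty)^2$. If in addition all $|v_i|<\varepsilon t$, then every agent fires under $\gamma'$, and the realized cost is $(x-t)^2+\Lambda(1+2\varepsilon)^2t^2$. Since the noises are independent of $x$, the rest of $\{x>t\}$ contributes $o(q)$ to $J(\gamma')$. Finally, $E[(x-t)^2;x>t]=O(q)$. Therefore
$$J(\gamma')-J(\gamma)\le qt^2\big(\Lambda(1+2\varepsilon)^2-1+o(1)\big)<0 .\qquad∎$$

**Proposition 1.** *We have $J_\infty<1$. This value is attained by a sign-blind policy in $K$ whose decoder equals $m_N$ and is unbounded.*

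*Proof.* Lemma 6 applied to the silent policy gives $J_\infty<1$.

Take any ordered sign-blind policy of cost less than one. Replace its decoder by $m_N$, which is even and lies in $G_A$. Now $a_r(y,\cdot)$ is even. Let Agent $r$ play $\pm u^*(y)$ with equal probabilities, where $u^*(y)$ is the largest minimizer. Then let Agents $r-1,\dots,1$ best respond in turn, using Lemma 5.

Each step is an unrestricted best response, and keeps the policy ordered and sign-blind. The final policy lies in $K$. By Lemma 4, $J_\infty$ is therefore attained at a sign-blind $\gamma\in K$. None of these replacements can lower the cost of $\gamma$. So $\gamma$ is person-by-person optimal, and its decoder is $g=m_N$.

If $g$ were bounded, then $|b_i|\le\|g\|_\infty$ for all $i$. Comparing a minimizer $u$ of $a_i(y,\cdot)$ with $0$ would give
$$\lambda_iu^2\le h_i(0)+4\|g\|_\infty|m_i(y)|\le C(1+|y|).$$
This contradicts Lemma 6. ∎

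### B. Min-Max Levels

Call a continuous map $\Phi:\mathbb S^n\to K$ *odd* if $\Phi(-\theta)=T\Phi(\theta)$. Define
$$c_n:=\inf_{\Phi\text{ odd}}\ \max_{\theta\in\mathbb S^n}J(\Phi(\theta)).$$

**Proposition 2.** *We have $c_n<J_\infty$ for every $n$, and $c_n\to J_\infty$.*

*Proof.* Let $\gamma$ be the policy of Proposition 1, with decoder $g$, and write $\hat x:=m_r(y_r)$. For a bounded Borel function $\psi$ that is odd in its second argument, put
$$R\psi(w):=E\big[\psi(\hat x,u_r)(\hat x-g(w))\varphi(w-u_r)\big].$$

We claim that $R$ has infinite rank. Let $(\mu,u)$, with $u>0$, lie in the support of $(\hat x,u_r)$. Take normalized indicators of shrinking neighborhoods of this point, and extend them to odd functions. Their images under $R$ converge pointwise to
$$(\mu-g(w))\big(\varphi(w-u)-\varphi(w+u)\big). \tag{6}$$
Infinitely many values of $u$ occur here, since otherwise (1) would make $g$ bounded. The function $g$ is continuous, even and unbounded, so it has no finite limit at $+\infty$. By Lemma 1, the functions (6) span an infinite-dimensional space. A finite-dimensional space of functions is closed under pointwise limits, so the claim follows.

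Choose $\psi_0,\dots,\psi_n$, bounded by $1/(n+1)$, whose images under $R$ are linearly independent. For $\theta\in\mathbb S^n$, put $\psi_\theta:=\sum_j\theta_j\psi_j$ and
$$\gamma_r^\theta(du|y):=\big(1+\psi_\theta(m_r(y),u)\big)\gamma_r(du|y).$$
Integrals of even functions of $u$ are unchanged. Hence $\gamma_r^\theta\in K_r$, and substituting it for $\gamma_r$ changes neither the power nor the cost.

Let $g^\theta\in G_A$ be the new conditional mean of $x$ given $y_N$, and let $p_N^\theta$ be the new density of $y_N$. By (1),
$$p_N^\theta\,(g^\theta-g)=R\psi_\theta\not\equiv0 .$$
Thus $\Phi(\theta):=(\gamma_1,\dots,\gamma_{r-1},\gamma_r^\theta,g^\theta)$ has cost $J_\infty-\int(g^\theta-g)^2p_N^\theta<J_\infty$. The map $\Phi$ is continuous and odd, so $c_n<J_\infty$.

Now fix $t<J_\infty$. The compact set $K^t:=\{\gamma\in K:J(\gamma)\le t\}$ contains no fixed point of $T$. For $\delta\in K^t$, the function $\gamma\mapsto\operatorname{dist}(\gamma,\delta)-\operatorname{dist}(T\gamma,\delta)$ changes sign under $T$ and is nonzero at $\delta$. By compactness, some $d$ of these functions have no common zero in $K^t$. By the Borsuk–Ulam theorem, there is no odd map $\mathbb S^n\to K^t$ when $n\ge d$. Hence $c_n\ge t$ for $n\ge d$. ∎

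## V. Existence of Deterministic Policies at the Min-Max Levels

Fix $n$. The main result of this section is the following.

**Theorem 4.** *If $\Lambda<1$, there is a deterministic person-by-person optimal policy with cost $c_n$.*

### A. The Regularized Problem

Let $Z$ be the set of tuples $z=(\gamma_1,\dots,\gamma_{r-1},g)$ in $K_1\times\dots\times K_{r-1}\times K_N$ with $\sum_{i<r}\lambda_iEu_i^2\le1$. It is compact, $T$ acts on it by reflecting $g$, and $m_r\in G_A$ on $Z$. For $0\le\tau\le1$, put
$$F_\tau(z):=\sum_{i<r}\lambda_iEu_i^2+E(x-m_r(y_r))^2+Ef_\tau(y_r).$$

For $\tau>0$, let $\pi_z\in K_r$ be the kernel (4), and let $e_z(y):=\tau\mathrm{KL}(\pi_z(\cdot|y)\|\nu)$. This is a charge by Lemma 3. The value $F_\tau(z)$ is the minimum over $\gamma_r$ of
$$J(z,\gamma_r)+\tau E\,\mathrm{KL}(\gamma_r(\cdot|y_r)\|\nu),$$
and it is attained at $\pi_z$. Also $F_0(z)=\min_{\gamma_r}J(z,\gamma_r)$. Lemmas 3 and 4 give
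$$F_0(z)\le J(z,\pi_z)\le F_\tau(z)\le F_0(z)+C\sqrt\tau . \tag{7}$$

For fixed $\tau>0$, the functions $a_r$, $f_\tau$, $e_z$ and the density of $\pi_z$ depend pointwise continuously on $z$, by Lemma 4 and dominated convergence. By Scheffé's lemma and the moment bounds, $F_\tau$ and $z\mapsto(z,\pi_z)\in K$ are continuous. The latter map commutes with $T$, and $F_\tau\circ T=F_\tau$.

Let $c_n(\tau)$ be the infimum of $\max F_\tau\circ\Phi$ over odd maps $\Phi:\mathbb S^n\to Z$. Odd maps into $Z$ lift to $K$, and odd maps into $K\cap\{J<1\}$ project to $Z$. So (7) gives
$$c_n\le c_n(\tau)\le c_n+C\sqrt\tau . \tag{8}$$
From now on, $\tau>0$ is so small that $c_n(\tau)<1$.

We define a map $\Psi$ on $\{F_\tau<1\}$. Start from the policy $(z,\pi_z)$, and hold $\pi_z$ and the charge $e_z$ fixed. Let Agents $1,\dots,r-1$ best respond in turn, and then let the decoder best respond. Let $\Psi z$ be the resulting tuple.

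The cost, including the charge, stays below one. Condition (5) holds for the first $r-1$ steps, since the derivative of the function in (5) is $2\tau^{-1}m_r'(y)\operatorname{Var}_{\pi_z(\cdot|y)}(b_r)\ge0$, where $m_r$ is computed from $z$. Thus Lemma 5 applies.

Every step selects the unique minimizer of a jointly continuous function over a compact set $K_i$. Consequently, $\Psi$ is continuous and commutes with $T$. The decoder of $\Psi z$ lies in $G_A$, and
$$F_\tau(\Psi z)\le F_\tau(z),\quad\text{with equality only if }\Psi z=z. \tag{9}$$

For $\xi\in C_c^1(\mathbb R)$, let $z+\xi$ be the tuple with decoder $g+\xi$. The formula for $F_\tau$ still makes sense. Let $L_z(\xi)$ and $Q_z(\xi)$ be the first and second derivatives of $t\mapsto F_\tau(z+t\xi)$ at zero. The second derivative of $f_\tau$ is $E_\pi\ddot a_r-\tau^{-1}\operatorname{Var}_\pi(\dot a_r)$, where dots denote derivatives in $t$. Hence
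$$Q_z(\xi)=2E\xi(y_N)^2-2\int p_r(y)\Big(\int\xi(w)\,\ell_z(w;y,u,u')\,dw\Big)^2\Sigma_z(dy,du,du'), \tag{10}$$
where
$$\ell_z(w;y,u,u'):=(g(w)-m_r(y))\big(\varphi(w-u)-\varphi(w-u')\big),$$
$$\Sigma_z(dy,du,du'):=\tau^{-1}\,dy\,\pi_z(du|y)\,\pi_z(du'|y).$$

Let $\mathcal E\subset C_c^1(\mathbb R)$ be finite-dimensional, with the $L_2(\mathbb R)$ norm $|\cdot|$. On its unit ball, the derivatives of $a_r$ in $\xi$ are bounded by $C(1+|y|)$, uniformly in $u$ and $z$. For $k\le3$, the $k$th derivatives of $f_\tau$ are therefore bounded by $C(1+|y|)^k$, with $C$ depending on $\tau$ and $\mathcal E$. This justifies the differentiation and shows that $L_z|_{\mathcal E}$ and $Q_z|_{\mathcal E}$ are continuous in $z$. It also gives a constant $C'$ with
$$F_\tau(z+\xi)\le F_\tau(z)+L_z(\xi)+\tfrac12Q_z(\xi)+C'|\xi|^3 \tag{11}$$
for all $z\in Z$ and all $\xi\in\mathcal E$ with $|\xi|\le1$.

### B. A Bound on the Index

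Put $\kappa:=9^{n+1}$ and $d:=2\kappa+2$. These numbers do not depend on $\tau$.

**Lemma 7.** *There is $z\in Z$ with $F_\tau(z)=c_n(\tau)$ and $\Psi z=z$ such that $Q_z$ is not negative definite on any $d$-dimensional subspace of $C_c^1(\mathbb R)$.*

*Proof.* Write $c:=c_n(\tau)$. Let $Z_c$ be the compact, possibly empty, set of fixed points of $\Psi$ at level $c$. Suppose the lemma is false.

By compactness, there are an open set $O\supset Z_c$, a number $\eta>0$, and a finite-dimensional space $\mathcal E$ with the following property. For each $z\in O$, we have $Q_z\le-2\eta|\cdot|^2$ on some $d$-dimensional subspace $\mathcal E_z\subset\mathcal E$. Enlarge $\mathcal E$ so that it is invariant under the reflection $\xi\mapsto\xi(-\,\cdot)$.

Choose $t\in(0,1]$ so that $C't\le\eta/4$, and so that $G_A+\xi\subset G_{A+1}$ for all $\xi\in\mathcal E$ with $|\xi|\le t$. Then choose $\varepsilon>0$ so that $c+\varepsilon<1$, $2\varepsilon\le\eta t^2/(4\kappa^2)$, and
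$$F_\tau(z)\le c+\varepsilon,\quad F_\tau(\Psi z)\ge c-\varepsilon\quad\Longrightarrow\quad\Psi z\in O .$$
This is possible: by (9), any limit of such points $z$ as $\varepsilon\to0$ lies in $Z_c$.

Take an odd map on which $F_\tau\le c+\varepsilon$, and compose it with $\Psi$. Call the result $\Phi$. The symmetric set $\Theta:=\{\theta:F_\tau(\Phi(\theta))\ge c-\varepsilon\}$ is mapped into $O$.

For small $\delta\in(0,1/2)$, take a maximal symmetric $\delta$-separated set $\{\theta_j\}\subset\Theta$. Every point of $\Theta$ is within $\delta$ of some $\theta_j$. By comparing volumes, a ball of radius $4\delta$ contains at most $\kappa$ of these points. Put $z_j:=\Phi(\theta_j)$.

We assign unit vectors to the points, one antipodal pair at a time. At $\theta_j$, choose a unit vector $\xi_j\in\mathcal E_{z_j}$ such that
$$L_{z_j}(\xi_j)=0,\qquad\langle\xi_j,\xi_k\rangle=Q_{z_j}(\xi_j,\xi_k)=0$$
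for every previously treated $\theta_k$ within $4\delta$ of $\theta_j$. There are at most $2\kappa+1<d$ linear conditions. Assign the reflection of $\xi_j$ to $-\theta_j$. By symmetry, it satisfies the corresponding conditions and the same bound on $Q$. Define
$$\xi(\theta):=\kappa^{-1}\sum_j\chi_j(\theta)\xi_j,\qquad\chi_j(\theta):=\min\{1,(2-|\theta-\theta_j|/\delta)^+\}.$$

At each $\theta$, at most $\kappa$ terms are nonzero, and they are mutually orthogonal. So $|\xi(\theta)|\le1$ everywhere, and $|\xi(\theta)|\ge1/\kappa$ on $\Theta$. By uniform continuity of $L$ and $Q$ along $\Phi$, for sufficiently small $\delta$ we have
$$|L_{\Phi(\theta)}(\xi(\theta))|\le\varepsilon/2,\qquad Q_{\Phi(\theta)}(\xi(\theta))\le-\eta|\xi(\theta)|^2\qquad\text{for all }\theta .$$

The map $\Phi'(\theta):=\Phi(\theta)+t\xi(\theta)$ is odd and takes values in $Z$. By (11),
$$F_\tau(\Phi'(\theta))\le F_\tau(\Phi(\theta))+\varepsilon/2-\eta t^2|\xi(\theta)|^2/4 .$$
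The right side is at most $c-\varepsilon/2$, both on and off $\Theta$. This contradicts the definition of $c$. ∎

### C. Removing the Randomization

*Proof of Theorem 4.* Let $z_\tau$ be given by Lemma 7. Write $\pi_\tau$ and $\Sigma_\tau$ for its kernel and its measure in (10). Along a sequence $\tau\to0$, the policies $\gamma^\tau:=(z_\tau,\pi_\tau)$ converge to some $\gamma\in K$. By (7) and (8), $J(\gamma)=c_n$.

*Step 1: The limit is person-by-person optimal.* For every $i$ and $\delta_i\in K_i$,
$$J(\gamma^\tau)\le J(\delta_i,\gamma^\tau_{-i})+C\sqrt\tau .$$
For $i=r$, this follows from (7). For $i\ne r$, it follows from $\Psi z_\tau=z_\tau$, because the expected charge is at most $C\sqrt\tau$ throughout $K$.

In the limit, $\gamma_i$ is a best response within $K_i$. But $K_i$ contains an unrestricted best response. This holds for $i=N$ by Lemma 2, for $i=r$ by Lemma 3, and then for $i<r$ by Lemma 5. Hence $\gamma$ is person-by-person optimal. Only $\gamma_r$ can be randomized.

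*Step 2: The best actions of Agent $r$.* Let $g$ be the decoder of $\gamma$. Write $m,a,b,h$ for $m_r,a_r,b_r,h_r$, and use a superscript $\tau$ for the corresponding objects of $\gamma^\tau$. By Lemmas 2 and 4, $g^\tau\to g$, $m^\tau\to m$ and $a^\tau\to a$ locally uniformly.

The set $M(y)$ of minimizers of $a(y,\cdot)$ is finite, since this function is analytic and coercive. By (3) and Remark 1, $\max b(M(y))\le\min b(M(y'))$ for $y<y'$. So, outside a countable set which we discard, $b$ takes a single value $\beta(y)$ on $M(y)$, and $\beta$ is nondecreasing. The set $M(y)$ then consists of the minimizers of $h$ on $\{b=\beta(y)\}$.

Let $I_1,I_2,\dots$ be the at most countably many level sets of $\beta$ with more than one point. On each of them, $M(y)$ is a fixed finite set. Let $Y$ be the set of remaining points. From $Y$ we also discard the point, if there is one, at which $m(y)=\lim_{w\to+\infty}g(w)$. The sets $M(y)$, $y\in Y$, are pairwise disjoint.

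*Step 3: The index bound controls $\Sigma_\tau$.* Pass to a subsequence along which $\Sigma_\tau(V)$ converges in $[0,\infty]$ for every bounded open rational box $V\subset\mathbb R^3$. Call $y\in Y$ *singular* if there are distinct $u,\tilde u\in M(y)$ such that $\Sigma_\tau(V)\to\infty$ for every such box containing $(y,u,\tilde u)$.

We claim that fewer than $d$ points are singular. Otherwise, take corresponding triples $(y^j,u^j,\tilde u^j)$, $j=1,\dots,d$, with distinct $y^j$. By Lemma 1, the continuous functions
$$\ell^j(w):=(g(w)-m(y^j))\big(\varphi(w-u^j)-\varphi(w-\tilde u^j)\big)$$
are linearly independent. So there are $\xi_1,\dots,\xi_d\in C_c^1(\mathbb R)$ with $\int\xi_k\ell^j=1_{\{j=k\}}$. By locally uniform convergence, there is a box $V_j$ around the $j$th triple such that, for all small $\tau$ and all $k$,
$$\Big|\int\xi_k(w)\,\ell_{z_\tau}(w;y,u,u')\,dw-1_{\{j=k\}}\Big|\le\frac1{2d}\qquad\text{on }V_j .$$

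Let $\xi=\sum_kt_k\xi_k$ with $\max_k|t_k|=|t_j|=1$. The inner integral in (10) then has modulus at least $1/2$ on $V_j$. By Lemma 2, $p_r^\tau$ is uniformly bounded below there. Hence
$$Q_{z_\tau}(\xi)\le C-C^{-1}\min_j\Sigma_\tau(V_j).$$
For small $\tau$, the form $Q_{z_\tau}$ is thus negative definite on a $d$-dimensional space. This contradicts the choice of $z_\tau$ and proves the claim.

*Step 4: The kernel $\gamma_r$ is deterministic almost everywhere on $Y$.* Fix a nonsingular $y^0\in Y$ and $\varepsilon>0$. Choose disjoint compact intervals $U_1,\dots,U_k$ of length less than $\varepsilon$, centered at the points of $M(y^0)$. Choose also a bounded open interval $I\ni y^0$. If these intervals are small enough, then
$$\Sigma_\tau(I\times U_i\times U_j)\le C\qquad(i\ne j) \tag{12}$$
for all small $\tau$.

Put $U:=\bigcup_jU_j$. Recall that $a^\tau\to a$ locally uniformly and that $a^\tau\ge\lambda_ru^2$. By Lemma 3, after shrinking $I$ there is $\eta>0$ such that, for all small $\tau$, the exponent in (4) is at most $-\eta/\tau$ on $I\times U^c$. That is,
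$$\pi_\tau(du|y)\le e^{-\eta/\tau}\nu(du)\qquad\text{on }U^c,\text{ for }y\in I. \tag{13}$$

Fix $j$ and put $q_\tau(y):=\pi_\tau(U_j|y)$. Differentiating (4) gives
$$q_\tau'(y)=\frac{2(m^\tau)'(y)}{\tau}\int_{U_j}\int_{U_j^c}\big(b^\tau(u)-b^\tau(u')\big)\,\pi_\tau(du'|y)\,\pi_\tau(du|y).$$
The derivatives $(m^\tau)'$ are uniformly bounded on $I$, and $|b^\tau(u)|\le C(1+|u|)$. So (12) and (13) yield
$$\int_I|q_\tau'|\,dy\le C,\qquad\int_Iq_\tau(1-q_\tau)\,dy\le C\tau .$$
By Helly's theorem, a subsequence of $q_\tau$ converges in $L_1(I)$. Its limit takes only the values $0$ and $1$, almost everywhere.

By (13) and the convergence $\pi_\tau\to\gamma_r$, we have $\gamma_r(U|y)=1$ for almost every $y\in I$. Test this convergence against a function in $C_c(\mathbb R)$ equal to one on $U_j$ and zero on the other intervals. This identifies the limit of $q_\tau$ as $\gamma_r(U_j|y)$. Hence, for almost every $y\in I$, the measure $\gamma_r(\cdot|y)$ is carried by one interval of length less than $\varepsilon$.

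Countably many such intervals $I$ cover the nonsingular points of $Y$. Letting $\varepsilon\to0$ along a sequence proves the assertion of this step.

*Step 5: Purification on the sets $I_k$.* On $I_k$, the kernel $\gamma_r$ is carried by a fixed finite set of minimizers. Apply Theorem 3 to the measures $p_r(y)dy$ and $m(y)p_r(y)dy$ on $I_k$. We obtain a deterministic choice in $M(y)$ that preserves, for each action $u$, both
$$P(y_r\in I_k,\ u_r=u)\qquad\text{and}\qquad E[x;\ y_r\in I_k,\ u_r=u].$$
Make this replacement on every $I_k$. The resulting policy is deterministic. Agent $r$ still best responds, so the cost is still $c_n$.

By (1), $m_N$ is unchanged, so the decoder still best responds. For $i<r$, the function $a_i$ depends on $\gamma_r$ only through $\int h\,d\gamma_r(\cdot|y)$ and $\int b\,d\gamma_r(\cdot|y)$. These are unchanged, because $h$ and $b$ are constant on $M(y)$. So every earlier agent still best responds. ∎

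### D. Proof of Theorem 1

(a) Consider a policy of finite cost, and let $P:=\min_{i\le r}Eu_i^2$. The data processing inequality and the capacity of the Gaussian channel give $I(x;u_N)\le\frac12\log(1+P)$. The Gaussian rate-distortion bound then gives $E(u_N-x)^2\ge1/(1+P)$, as in the one-hop argument of [6]. Since $\Lambda\ge1$,
$$J\ge\frac1{1+P}+\sum_{i\le r}\lambda_iEu_i^2\ge\frac1{1+P}+P\ge1 .$$
Equality forces $P=0$, then $u_1=\dots=u_r=0$, and finally $u_N=0$.

(b) Proposition 1 gives $J_\infty<1$. By Proposition 2, a subsequence of $(c_n)$ increases strictly to $J_\infty$. Theorem 4 gives a deterministic person-by-person optimal policy at each of these levels.

The cost of an affine policy is a polynomial in its $2N$ coefficients. An affine person-by-person optimal policy is a critical point of this polynomial. A real polynomial has finitely many critical values, since they form a semialgebraic null set. Discarding finitely many terms of the sequence completes the proof. ∎

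## VI. The Cases of One and Two Hops

For $N=2$ and $\lambda_1<1$, linear policies attain the bound $1/(1+P)+\lambda_1P$ for every $P$. So a linear policy is optimal, with cost $2\sqrt{\lambda_1}-\lambda_1$. Theorem 1 shows that this classical problem also has infinitely many deterministic nonlinear encoder–decoder pairs that are best responses to each other.

Their costs converge to the optimal cost of the problem in which the decoder observes only $|y_2|$. Indeed, that cost equals $J_\infty$, because randomizing the sign of $u_1$ does not change the cost when the decoder is even.

For $N=3$, consider an affine policy with powers $P_1$ and $P_2$. The squared correlation of $x$ and $y_3$ is at most $\prod_iP_i/(1+P_i)\le\sqrt{P_1P_2}/4$. The power cost is at least $2\sqrt{\lambda_1\lambda_2P_1P_2}$. Thus, if
$$\lambda_1\lambda_2\ge\tfrac1{64}\qquad\text{and}\qquad\lambda_1+\lambda_2<1,$$
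no affine policy is better than silence, while infinitely many deterministic person-by-person optimal policies are.

## VII. Conclusion

For the scalar Gaussian relay channel with positive power weights, either silence is optimal, or infinitely many deterministic person-by-person optimal policies with distinct costs improve on it. The second case occurs exactly when $\sum_il_i\sigma_i^2<\sigma_x^4/(\sigma_x^2+\sigma_0^2)$. The policies are found at min-max levels, and we do not claim that they are local minima. Person-by-person optimal policies that cost more than silence were not considered.
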